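\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\varsigma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
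\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Moment Stabilization of Vector Linear Systems with Programmable Vanishing Observation Intensities:\\ An Exact Threshold beyond Volume Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear jump-diffusions with nondegenerate additive noise that are observed only through counting processes with bounded controlled intensities. For every drift matrix and every moment order $p>0$, we give an explicit lower bound on the growth rate of the $p$th moment. The bound is the optimal growth rate when the plant is stabilizable and the controller may choose any Lipschitz intensity profile, including profiles that vanish. This determines the critical peak intensity for moment stabilization in every dimension. The criterion consists of two families of inequalities. The first compares volume growth with the Gallager function of the Poisson channel, and it suffices in dimension one and for $p\le3$. The second measures the cost of excluding a distant hypothesis while refining a near one. It is needed already for a planar system, and it can raise the critical intensity by a factor greater than $4/3$.
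\end{abstract}

\section{Introduction}

A counting sensor whose intensity can vanish gives two kinds of evidence. An arrival rules out every state at which the intensity was zero. Silence rules out nothing, and only lowers the likelihood of the states at which the intensity was positive. If the hidden state is unstable and the intensities are bounded, it is not clear that any policy can turn such evidence into a finite long-run cost. We ask how large the peak intensity has to be.

Control under counting observations was studied by \citet{XYa}, who prove a maximum principle for uniformly positive intensities. \citet{XYb} allow bounded controlled intensities that vanish and depend on the state distribution. They obtain a deterministic likelihood bound, a necessary optimality condition, and a first-order fee threshold for activating a channel in an example. These results are local and concern a finite horizon. They leave open what performance a sensor of given peak intensity can deliver over all admissible policies.

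Limits of this kind have been studied for control over communication channels. \citet{NE} prove the data-rate theorem for noiseless links and unbounded disturbances. \citet{SMa,SMb} characterize moment stabilization over noisy channels through anytime capacity and the anytime rate region, which are defined operationally. \citet{Sahai} bounds anytime reliability and attains the bound for erasure channels and for symmetric channels with positive zero-error capacity. A Poisson channel has neither property. For links with a random rate, \citet{MFDN} derive necessary conditions for vector plants from the growth of volumes in invariant subspaces; see also \citet{XMX}. \citet{Li} give information-rate conditions for general sensing models. For the Poisson channel itself, the capacity is due to \citet{Kabanov} and \citet{Davis}, and the block error exponents to \citet{Wyner} and, with feedback, \citet{Lapidoth}. \citet{BK} treat the transmission of a real parameter without feedback.

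In this paper, we consider the linear system
\[
\mathrm dX_t=\bigl(AX_t+Bv_t+b(t,\mu_t)\bigr)\dd t+\sigma\dd W_t+\mathrm dZ_t
\]
in $\R^d$, in the framework of \citet{XYb}. Here $\mu_t$ is the physical law of $X_t$, the function $b$ is bounded, $\sigma$ is invertible, and $Z$ is a jump noise with all moments. There are $n$ observation channels with intensities in $[0,\lambda_*]$, and $\Lambda=n\lambda_*$. Let $a_1\ge\dots\ge a_d$ be the real parts of the eigenvalues of $A$, and let $S$ be the linear interpolation of $S(k)=a_1+\dots+a_k$. Define
\begin{equation}\label{eq:EF}
\begin{aligned}
E_0(\rho)&=\max_{0\le q\le1}\,(q-q^{1+\rho})=\rho(1+\rho)^{-1-1/\rho},\\
F(s,\rho)&=\max\Bigl\{s,\ 1-s,\ \sup_{0<q\le1}\bigl(1-s+sq-q^{s(1+\rho)}\bigr)\Bigr\}.
\end{aligned}
\end{equation}
With $\rho=p/\kappa$, set $\Gamma_p=\max\{\Gamma_p^{(1)},\Gamma_p^{(2)}\}$, where
\begin{equation}\label{eq:Gamma}
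\begin{aligned}
\Gamma_p^{(1)}&=\max_{1\le\kappa\le d}\bigl[\rho S(\kappa)-\Lambda E_0(\rho)\bigr],\\
\Gamma_p^{(2)}&=\max_{1\le\kappa\le d,\ 0\le s\le1}\bigl[(1-s)pa_1+s\rho S(\kappa)-\Lambda F(s,\rho)\bigr].
\end{aligned}
\end{equation}

Theorem~\ref{thm:lower} shows that, for every such sensor and every control, $1+\EE^u|X_t|^p$ grows at exponential rate at least $\Gamma_p$. Suppose next that $(A,B)$ is stabilizable and that the controller may choose the intensity profile $\lambda_*w(x)$, with $w:\R^d\to[0,1]$ any $1$-Lipschitz function. Our main result, Theorem~\ref{thm:main}, then states that for every $p>0$,
\[
\inf_{u}\ \limsup_{t\to\infty}\frac1t\log\bigl(1+\EE^u|X_t|^p\bigr)=\max\{\Gamma_p,0\},
\]
and that the moment can be kept bounded when $\Gamma_p<0$. We do not decide boundedness when $\Gamma_p=0$.

The term $\Gamma_p^{(1)}$ is the one suggested by earlier work. The function $\Lambda E_0$ is the Gallager function of the Poisson channel, and $\Gamma_p^{(1)}<0$ has the form of the bounds of \citet{Sahai} and \citet{MFDN}. This term gives the whole answer for scalar plants at every $p$, and for all plants when $p\le3$. For example, the critical value of $\Lambda$ in mean square is $\max_k(1+2/k)^{1+k/2}S(k)$.

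The main point of the paper is that this answer is wrong in general, and that $\Gamma_p^{(2)}$ is the exact correction. We have not found a condition of this type in the literature. It arises because a distant hypothesis can survive a silent period. The sensor must then keep testing it while resolving finer scales elsewhere, and the two tasks compete. Proposition~\ref{prop:gap} shows that $\Gamma_p^{(2)}$ matters in the plane for $p=10$, and that in high dimension it can raise the critical intensity by more than one third.

The proofs use several known ideas. Power means of the likelihood appear in the converse bounds of \citet{Arikan} and, with feedback, \citet{BL}. Bounds that follow a few competing messages go back to \citet{Berlekamp}. The interpolation $S$ corresponds to the singular value function of \citet{Falconer}. We balance competing objectives by the method of \citet{Blackwell}, in the potential form described by \citet{CBL}. The search procedure resembles stack decoding \citep{Jelinek}, and the Lyapunov function in Section~\ref{sec:main} is adapted from \citet{NE}. The new steps are a lower bound for two competing regions (Proposition~\ref{prop:two}) and a search procedure that matches it (Proposition~\ref{prop:search}).

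Section~\ref{sec:model} describes the model and the exponent. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:search} constructs the search procedure, and Section~\ref{sec:main} turns it into a feedback control. Section~\ref{sec:example} gives the examples.

\section{Model and critical exponent}\label{sec:model}

\subsection{Preliminaries}

Under a reference probability $\QQ$, let $W$ be a $d$-dimensional Brownian motion, let $Z$ be a centered pure-jump L\'evy process in $\R^d$ (possibly zero), and let $Y_1,\dots,Y_n$ be Poisson processes of rate $c\ge\max\{1,\lambda_*\}$. All of them are independent. Their augmented natural filtration is $(\cF_t)$, that of $Y$ is $(\cF_t^Y)$, and $\EE$ is expectation under $\QQ$.

Let $\mathbb W$ be a Polish space of sensor settings. The set $\Uad$ consists of the $(\cF^Y_t)$-predictable processes $u=(v,w)$ in $\R^{d_v}\times\mathbb W$ with $\EE\int_0^T|v_t|^j\dd t<\infty$ for all finite $T$ and $j\ge1$. For $u\in\Uad$, consider
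\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\mathrm dX_t&=\bigl(AX_t+Bv_t+b(t,\mu_t)\bigr)\dd t+\sigma\dd W_t+\mathrm dZ_t,\qquad X_0=x_0,\\
M_t&=\exp\Bigl\{\sum_{k=1}^n\int_0^t(c-\lambda_k(t'))\dd t'\Bigr\}\prod_{k=1}^n\ \prod_{t'\le t:\ \Delta Y_k(t')=1}\frac{\lambda_k(t')}{c},\\
\langle\mu_t,\varphi\rangle&=\EE[M_t\varphi(X_t)],\qquad \lambda_k(t)=\lambda_k(t,X_{t-},\mu_t,u_t).
\end{aligned}
\right.
\end{equation}

\begin{assumption}\label{ass:plant}
The matrix $\sigma\in\R^{d\times d}$ is invertible and $Z$ has finite moments of all orders. The function $b$ is Borel, bounded, and Lipschitz in $\mu$ for the Wasserstein distance $W_1$, uniformly in $t$.
\end{assumption}

\begin{assumption}\label{ass:intensity}
The functions $\lambda_k$ are Borel, take values in $[0,\lambda_*]$ with $\lambda_*>0$, and are Lipschitz in $(x,\mu)$ uniformly in $(t,u)$.
\end{assumption}

The next assumption is used only to construct controls.

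\begin{assumption}\label{ass:mask}
The pair $(A,B)$ is stabilizable. The space $\mathbb W$ consists of all $1$-Lipschitz functions $w:\R^d\to[0,1]$, with locally uniform convergence, and $\lambda_k(t,x,\mu,(v,w))=\lambda_*w(x)$.
\end{assumption}

We use the following facts from \citet[Lemma~2.4, Theorem~2.9, Lemma~2.10]{XYb}. Under Assumptions~\ref{ass:plant}--\ref{ass:intensity}, system \eqref{eq:system} has a unique solution, $X$ has all moments on bounded intervals, and $M$ is a martingale. Under the physical probability $\PP^u$, with density $M_t$ on $\cF_t$, the process $Y_k$ has intensity $\lambda_k$. The control set there is Euclidean, but for a fixed control the proofs use regularity in $(x,\mu)$ only. We write $\EE^u$ for physical expectation.

Let $M_{t_0,t}$ denote the expression for $M$ in \eqref{eq:system} restricted to $(t_0,t]$. Then
\begin{equation}\label{eq:Mbound}
M_t=M_{t_0}M_{t_0,t},\qquad 0\le M_{t_0,t}\le e^{nc(t-t_0)}.
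\end{equation}

Two elementary facts will be used repeatedly. First, the singular values $\sv_1\ge\dots\ge\sv_d$ of $e^{At}$ satisfy
\begin{equation}\label{eq:sv}
\sv_i=e^{a_it+o(t)}\qquad(t\to\infty).
\end{equation}
This follows from the spectral radius formula applied to the exterior powers of $e^{At}$. It remains true after multiplying $e^{At}$ by a fixed invertible matrix. Second, for a probability vector $(\theta_i)$ and $\eta\ne0$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\Bigl|\frac1\eta\log\sum_i\theta_ie^{\eta z_i}-\sum_i\theta_iz_i\Bigr|\le\frac{|\eta|}2\max_iz_i^2 .
\end{equation}

\subsection{Properties of the exponent}

We write $\Gamma_p(A)$ when the matrix varies. The maximum defining $E_0(\rho)$ is attained at $q_\rho=(1+\rho)^{-1/\rho}\in(e^{-1},1)$.

\begin{lemma}\label{lem:exponent}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Gamma_p(A)$ is continuous in $p$, and $\Gamma_p(A-aI)=\Gamma_p(A)-pa$ for $a\in\R$.
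\item On $[p/d,p]$, the function $\rho\mapsto\rho S(p/\rho)$ is concave, is affine between the points $p/k$, and is at most $pa_1$.
\item $E_0$ is increasing and concave. The maximum in $\Gamma_p^{(1)}$ is attained at an integer $\kappa$.
\item If $p\le3$ or $a_1=a_d$, then $\Gamma_p=\Gamma_p^{(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F$ is continuous for $s>0$, and also at $s=0$ because $1-s\le F\le1$. Replacing $A$ by $A-aI$ lowers both $pa_1$ and $\rho S(p/\rho)$ by $pa$. This proves (i). Statement (ii) holds because $S$ is concave, is affine between integers, and satisfies $S(\kappa)\le\kappa a_1$.

For (iii), put $y=\rho^{-1}\log(1+\rho)\in(0,1)$, which decreases with $\rho$. Then $E_0'(\rho)=ye^{-y}/(1+\rho)$ is positive and decreasing. Hence $\rho S(p/\rho)-\Lambda E_0(\rho)$ is convex between the points $p/k$.

If $p\le3$, then $E_0(\rho)\le3\cdot4^{-4/3}<1/2$. Thus $pa_1$ and every $\rho S(\kappa)$ are at most $\Gamma_p^{(1)}+\Lambda/2$, while $F\ge1/2$. If $a_1=a_d$, then $\rho S(\kappa)=pa_1$, and it suffices to show $F(s,\rho)\ge E_0(\rho)$. For $s>0$, substitute $q_\rho^{1/s}$ for $q$ in \eqref{eq:EF} and use Bernoulli's inequality $1-s+sq_\rho^{1/s}\ge q_\rho$. For $s=0$, we have $F=1$.
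\end{proof}

\section{A lower bound for all sensors}\label{sec:lower}

\subsection{Likelihood estimates}

In this subsection, $(\cG_t)$ is a filtration for which $Y_1,\dots,Y_n$ are Poisson processes of rate $c$. The intensities $\lambda_k(t,g)\in[0,\lambda_*]$ are predictable and depend measurably on a parameter $g\in\R^d$. Let $M_t(g)$ and $M_{t_0,t}(g)$ be the corresponding likelihoods. For $f\ge0$, $\rho\ge0$, and a set $C\subset\R^d$ of volume $|C|\in(0,\infty)$, put
\[
\|f\|_{\rho,C}=\Bigl(\frac1{|C|}\int_Cf^{1/(1+\rho)}\dd g\Bigr)^{1+\rho}.
\]
The first lemma limits the speed at which a product of such means can decay.

\begin{lemma}\label{lem:rate}
Let finitely many sets $C_i$, numbers $\rho_i\ge0$, and weights $\omega_i>0$ with $\sum_i\omega_i=1$ be $\cG_{t_0}$-measurable. Put $\beta_i=\omega_i(1+\rho_i)$ and
\[
\Theta=\max_{q_i\in[0,1]}\Bigl(\sum_i\omega_iq_i-\prod_iq_i^{\beta_i}\Bigr).
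\]
Then, for $t\ge t_0$,
\[
\EE\Bigl[\prod_i\|M_{t_0,t}\|_{\rho_i,C_i}^{\omega_i}\Bigm|\cG_{t_0}\Bigr]\ge e^{-\Lambda\Theta(t-t_0)}.
\]
For a single set, $\Theta=E_0(\rho_1)$ when $\rho_1>0$.
\end{lemma}

\begin{proof}
Denote the product by $\Phi_t$. It starts at $1$, is bounded on bounded intervals by \eqref{eq:Mbound}, and stays at zero once it reaches zero. While $\Phi_{t-}>0$, let $\langle\cdot\rangle_i$ be the average on $C_i$ with density proportional to $M_{t_0,t-}^{\alpha_i}$, where $\alpha_i=1/(1+\rho_i)$. Set $q_{ik}=\langle\lambda_k\rangle_i/\lambda_*$.

Between arrivals, the logarithmic derivative of $\Phi$ is $\sum_k(c-\lambda_*\sum_i\omega_iq_{ik})$. At an arrival in channel $k$, $\Phi$ is multiplied by
\begin{equation}\label{eq:jump}
\frac{\lambda_*}{c}\prod_i\bigl\langle(\lambda_k/\lambda_*)^{\alpha_i}\bigr\rangle_i^{\beta_i}\ \ge\ \frac{\lambda_*}{c}\prod_iq_{ik}^{\beta_i},
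\end{equation}
since $x^{\alpha_i}\ge x$ on $[0,1]$. Each channel has rate $c$ under $\QQ$. The drift of $\Phi$ is therefore at least
\[
-\lambda_*\Phi_{t-}\sum_{k=1}^n\Bigl(\sum_i\omega_iq_{ik}-\prod_iq_{ik}^{\beta_i}\Bigr)\ge-\Lambda\Theta\,\Phi_{t-}.
\]
Hence $e^{\Lambda\Theta(t-t_0)}\Phi_t$ is a submartingale.
\end{proof}

We will apply the lemma to two distant regions. One of them has to be excluded and the other resolved, but the controller may postpone deciding which. The next lemma will show that postponement gains nothing.

\begin{lemma}\label{lem:convex}
Let $0<s<1$ and $\rho>0$. Suppose that $\omega_1+\omega_2=1$ and that both pairs $(\omega_i,\beta_i)$ lie on the segment from $(1-s,1-s)$ to $(s,s(1+\rho))$. Then $\Theta\le F(s,\rho)$.
\end{lemma}

\begin{proof}
For $\omega,\beta>0$, let $f(\omega,\beta)=\max_{0\le q\le1}(1-\omega+\omega q-q^\beta)\ge0$. We first show that
\begin{equation}\label{eq:onefactor}
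\Theta\le\max_if(\omega_i,\beta_i).
\end{equation}
If $q_i=0$, the expression defining $\Theta$ is at most $1-\omega_i\le f(\omega_i,\beta_i)$. Otherwise write $q_i=e^{-z_i}$. On a segment $\{z\ge0:\beta_1z_1+\beta_2z_2=\text{const}\}$ the product is constant and $\sum_i\omega_ie^{-z_i}$ is convex. The maximum is at an endpoint, where one $q_i$ equals $1$. This proves \eqref{eq:onefactor}.

Next, the sublevel sets of $f$ are convex. For $v\ge0$, the substitution $q=e^{-x/\beta}$ shows that $f(\omega,\beta)\le v$ if and only if
\[
\omega\ge\frac{(1-v-e^{-x})^+}{1-e^{-x/\beta}}\qquad\text{for all }x>0.
\]
The right-hand side is convex in $\beta$, because
\[
\frac{\mathrm d}{\mathrm d\beta}\,\frac1{1-e^{-x/\beta}}=\frac1x\Bigl(\frac z{\sinh z}\Bigr)^2,\qquad z=\frac x{2\beta},
\]
increases with $\beta$.

It remains to evaluate $f$ at the two endpoints. We have $f(1-s,1-s)=s$, since $q^{1-s}\ge(1-s)q$. Also $f(s,s(1+\rho))\le F(s,\rho)$ by \eqref{eq:EF}.
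\end{proof}

\begin{proposition}\label{prop:two}
Let $|C_1|=|C_2|=1$, $0<s<1$, and $\rho>0$. Then
\[
\EE\min\Bigl\{\|M_t\|_{0,C_1}^{1-s}\|M_t\|_{\rho,C_2}^{s},\ \|M_t\|_{0,C_2}^{1-s}\|M_t\|_{\rho,C_1}^{s}\Bigr\}\ge e^{-\Lambda F(s,\rho)t-o(t)},
\]
where the $o(t)$ term does not depend on the sets or the intensities.
\end{proposition}

\begin{proof}
Let $t$ be large. Divide $[0,t]$ into intervals of length $h=t/\lceil t^{2/3}\rceil$, and set $\eta=h^{-2}$. Constants $C$ depend only on $s,\rho,n,c,\lambda_*$.

At each time $jh$ we construct $\cG_{jh}$-measurable sets $D_i\subset C_i$ of positive volume and levels $l_i\ge0$ such that $M_{jh}\ge l_i$ on $D_i$. Initially $D_i=C_i$ and $l_i=1$. Define
\[
\Phi_1=(l_1|D_1|)^{1-s}(l_2|D_2|^{1+\rho})^s,\qquad
\Phi_2=(l_2|D_2|)^{1-s}(l_1|D_1|^{1+\rho})^s,
\]
and $\Psi=(\Phi_1^{-\eta}+\Phi_2^{-\eta})^{-1/\eta}$. If the levels are zero, they remain zero and $\Psi=0$. At time $t$, the minimum in the statement is at least $\min\{\Phi_1,\Phi_2\}\ge\Psi$.

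\emph{Choice of weights.} Suppose that $\Psi>0$ at time $jh$. Put $\theta=(\Psi/\Phi_1)^\eta\in(0,1)$ and
\begin{align*}
(\omega_1,\beta_1)&=\theta\,(1-s,1-s)+(1-\theta)\,(s,s(1+\rho)),\\
(\omega_2,\beta_2)&=(1-\theta)\,(1-s,1-s)+\theta\,(s,s(1+\rho)).
\end{align*}
Then $\omega_1+\omega_2=1$, $\omega_i\ge\min\{s,1-s\}$, and $\rho_i=\beta_i/\omega_i-1\in[0,\rho]$. Write $f=M_{jh,(j+1)h}$ and $N_i=\|f\|_{\rho_i,D_i}\le e^{nch}$. Lemmas~\ref{lem:rate} and~\ref{lem:convex} give
\[
\EE[N_1^{\omega_1}N_2^{\omega_2}\mid\cG_{jh}]\ge e^{-\Lambda Fh},\qquad F=F(s,\rho)\le1.
\]
Let $\Omega'=\{N_1,N_2\ge e^{-K_0h}\}$. If the constant $K_0$ is large, then $N_1^{\omega_1}N_2^{\omega_2}\le\frac12e^{-\Lambda h}$ outside $\Omega'$. Therefore
\begin{equation}\label{eq:restricted}
\EE[N_1^{\omega_1}N_2^{\omega_2}\ind_{\Omega'}\mid\cG_{jh}]\ge\tfrac12e^{-\Lambda Fh}.
\end{equation}

\emph{Passage to level sets.} Outside $\Omega'$, set both levels to zero. On $\Omega'$, let $\pi_i(z)$ be the proportion of $D_i$ on which $f\ge e^z$. Let $z_0$ be the largest integer with $e^{z_0}\le2^{-1-\rho}e^{-K_0h}$. With $\alpha_i=1/(1+\rho_i)$,
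\[
N_i^{\alpha_i}\le e^{\alpha_iz_0}+\sum_{z_0\le z\le nch}e^{\alpha_i(z+1)}\pi_i(z),\qquad e^{\alpha_iz_0}\le\tfrac12N_i^{\alpha_i},
\]
where $z$ runs over at most $Ch$ integers. So one of these integers, $z_i$, satisfies
\begin{equation}\label{eq:level}
e^{z_i}\pi_i(z_i)^{1+\rho_i}\ge(Ch)^{-1-\rho}N_i .
\end{equation}
Take the smallest one. Then $|z_i|\le Ch$, and \eqref{eq:level} gives $|\log\pi_i(z_i)|\le Ch$. Replace $D_i$ by $D_i\cap\{f\ge e^{z_i}\}$ and $l_i$ by $l_ie^{z_i}$.

\emph{Change of the potential.} On $\Omega'$, the increments $\Delta_i$ of $\log\Phi_i$ satisfy $|\Delta_i|\le Ch$ and
\[
\theta\Delta_1+(1-\theta)\Delta_2=\sum_{i=1}^2\bigl(\omega_iz_i+\beta_i\log\pi_i(z_i)\bigr)\ge\log\frac{N_1^{\omega_1}N_2^{\omega_2}}{(Ch)^{1+\rho}}.
\]
The increment of $\log\Psi$ is $-\eta^{-1}\log(\theta e^{-\eta\Delta_1}+(1-\theta)e^{-\eta\Delta_2})$. By \eqref{eq:hoeffding}, it is at least $\theta\Delta_1+(1-\theta)\Delta_2-C$. Together with \eqref{eq:restricted}, this shows that each step multiplies $\EE\Psi$ by at least $(Ch)^{-1-\rho}e^{-\Lambda Fh}$. The initial value is $2^{-h^2}$. Since $h^2=o(t)$ and $(t/h)\log h=o(t)$, the result follows.
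\end{proof}

\subsection{Growth of moments}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:plant}--\ref{ass:intensity}, for every $p>0$ and $u\in\Uad$,
\[
\liminf_{t\to\infty}\frac1t\log\bigl(1+\EE^u|X_t|^p\bigr)\ge\Gamma_p .
\]
\end{theorem}

\begin{proof}
Choose $h_0>0$ so small that $\Sigma=\int_0^{h_0}e^{-At'}\sigma\dd t'$ is invertible. Put $G=W_{h_0}/h_0$ and $W^0_t=W_t-(t\wedge h_0)G$. Under $\QQ$, the Gaussian vector $G$ is independent of $(W^0,Z,Y)$. The flow $\mu$ is deterministic and $u$ is a function of $Y$. Hence
\[
X_t=X_t^0+H_tG,\qquad H_t=\int_0^{t\wedge h_0}e^{A(t-t')}\sigma\dd t',
\]
where $X^0$ is adapted to $\cG_t=\sigma(W^0,Z)\vee\cF_t^Y$. Let $M_t(g)$ be the likelihood for the intensities $\lambda_k(t,X^0_{t-}+H_tg,\mu_t,u_t)$. Then $M_t=M_t(G)$.

Fix $t\ge h_0$, so that $H_t=e^{At}\Sigma$. Choose orthonormal coordinates in the domain and range with $H_t=\diag(\sv_1,\dots,\sv_d)$. Let $C_1=[0,1]^d$ and $C_2=[2,3]\times[0,1]^{d-1}$. On these cubes the density of $G$ is at least some $c_0>0$ independent of $t$. Thus
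\begin{equation}\label{eq:T}
1+\EE^u|X_t|^p\ge c_0\,\EE[T_1+T_2],\qquad T_i=\int_{C_i}\psi M_t\dd g,\quad \psi(g)=1+|X_t^0+H_tg|^p.
\end{equation}

Let $\kappa\in[1,d]$ and $\rho=p/\kappa$. Write $\kappa=\sum_i\kappa_i$ with $\kappa_i=\min\{1,(\kappa-i+1)^+\}$, so that $S(\kappa)=\sum_i\kappa_ia_i$. We have
\[
(1+|y|^p)^{-1/\rho}\le C\prod_i(1+|y_i|)^{-\kappa_i},\qquad
\int_0^1\frac{\mathrm dg_i}{(1+|z+\sv_ig_i|)^{\kappa_i}}\le\Bigl(\frac{2\log(2+\sv_i)}{\sv_i}\Bigr)^{\kappa_i}
\]
for all $z\in\R$. The second bound is direct for $\kappa_i=1$ and follows from Jensen's inequality otherwise. By \eqref{eq:sv}, $\int_{C_i}\psi^{-1/\rho}\dd g\le e^{-S(\kappa)t+o(t)}$, with a deterministic $o(t)$. H\"older's inequality gives $\|M_t\|_{\rho,C_i}\le T_i\,(\int_{C_i}\psi^{-1/\rho}\dd g)^\rho$, and so
\begin{equation}\label{eq:fine}
T_i\ge e^{\rho S(\kappa)t-o(t)}\|M_t\|_{\rho,C_i},\qquad i=1,2.
\end{equation}
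Lemma~\ref{lem:rate} with one set now gives the lower bound $\Gamma_p^{(1)}$.

The sets $H_tC_1$ and $H_tC_2$ are at distance $\sv_1$. For at least one random index $i$, the point $-X_t^0$ is at distance at least $\sv_1/2$ from $H_tC_i$. For that index,
\[
T_i\ge e^{pa_1t-o(t)}\|M_t\|_{0,C_i}.
\]
Apply \eqref{eq:fine} to the other index $i'$, and use $T_1+T_2\ge T_i^{1-s}T_{i'}^s$. Proposition~\ref{prop:two} yields
\[
\EE[T_1+T_2]\ge\exp\bigl\{[(1-s)pa_1+s\rho S(\kappa)-\Lambda F(s,\rho)]t-o(t)\bigr\}
\]
for $0<s<1$. The values $s=0,1$ follow by continuity. This gives the lower bound $\Gamma_p^{(2)}$.
\end{proof}

\begin{remark}\label{rem:dark}
Suppose that $\lambda_k\ge\eps\lambda_*$ for some $\eps\in(0,1)$. Let $\chi$ be the chord of $x^{1/(1+\rho)}$ over $[\eps,1]$. For one set, \eqref{eq:jump} then holds with $\chi(q_{ik})$ in place of $q_{ik}$. Since $\chi(q)>q$ for $q<1$, the number $E_0(\rho)$ is replaced by the strictly smaller $\max_{\eps\le q\le1}(q-\chi(q)^{1+\rho})$. Thus, whenever $\Gamma_p=\Gamma_p^{(1)}\ge0$, a sensor with a positive lower bound cannot approach the rate $\Gamma_p$.
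\end{remark}

\section{Search with reserved hypotheses}\label{sec:search}

In this section the unknown is constant and there is a single counting process. At each time the observer predictably selects a set, called the \emph{lit} set. The intensity is $\Lambda$ if the unknown is lit and zero otherwise. A subscript on $\PP$ or $\EE$ gives the value of the unknown.

\subsection{Search for a sequence of digits}

Fix $r>0$ and set $\rho_k=r/k$ and $\gamma_k=\rho_kS(k)$ for $1\le k\le d$. Note that $\gamma_k\le\gamma_1=ra_1$. For a duration $\tau$, let $m$ be the least power of two with $m\ge\tau^2$. A \emph{message} is an infinite sequence $z$ of digits in $\{0,\dots,m-1\}$, and a \emph{word} is a finite one.

\begin{proposition}\label{prop:search}
Let $\eps>0$. For arbitrarily large $\tau$ there is a procedure of duration $\tau$ with the following properties. Its lit sets depend on a bounded number of initial digits, and it returns a word $\widehat z$ of bounded length. If $\widehat z$ is nonempty, then $\widehat z_1\le z_1$ almost surely. The length $D$ of the common prefix of $\widehat z$ and $z$ satisfies
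\begin{equation}\label{eq:search}
\sup_z\EE_z\Bigl[\max_{1\le k\le d}e^{\gamma_k\tau}m^{-\rho_kD}\Bigr]\le e^{(\Gamma_r+3\eps)\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Put $q_0=\min\{e^{-1},\eps/\Lambda\}$. We will fix a large integer $N_0$ and small $\eta,\delta\in(0,1)$, all independent of $\tau$. Time is divided into slots of length $\delta$, and $\tau$ is a large multiple of $\delta$.

\emph{Step 1: the procedure.} The observer keeps an \emph{active word} of length $l$, a set of $N>N_0$ \emph{candidates} for digit $l+1$, and a list of \emph{reserved words}. The active group consists of the messages that begin with the active word followed by a candidate. Each reserved word defines the group of messages that begin with it. Initially the active word and the list are empty, and $N=m$.

In each slot one of the following tests is run. If there is no arrival, nothing changes.
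\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Choose $q\in[q_0,1]$, and light all reserved groups. Arrange the candidates on a circle. Light each of the $N$ arcs of $\lceil qN\rceil$ consecutive candidates in turn, for time $\delta/N$. If there is an arrival, keep only the arc that was lit at the first arrival. If at most $N_0$ candidates remain, \emph{split}: extend the active word by each of them, make the smallest extension active with all $m$ digits as candidates, and reserve the other extensions.
\item Light only the active group. An arrival deletes all reserved words.
\item Light only the reserved groups. An arrival deletes the active group. The lexicographically smallest reserved word then leaves the list and becomes active, with all $m$ digits as candidates.
\end{enumerate}
Tests (b) and (c) are available only when the list is nonempty. The output $\widehat z$ is the active word at time $\tau$.

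Two properties are preserved at each step. First, the true message belongs to one of the groups, since an arrival is impossible when it is not lit. Second, every reserved word is obtained from a nonempty prefix of the active word by increasing the last digit. In particular, $\widehat z_1\le z_1$.

Let $J$ count the splits and the slots in which (b) or (c) produces an arrival. We call these events \emph{rearrangements}. A slot of type (a) multiplies $N$ by at least $q_0$, so each split needs at least $\log(m/N_0)/\log(1/q_0)$ slots. A split reserves fewer than $N_0$ words, and every other rearrangement removes at least one. Hence, on every history,
\begin{equation}\label{eq:J}
J\le\frac{N_0\,\tau\log(1/q_0)}{\delta\log(m/N_0)}=o(\tau).
\end{equation}

\emph{Step 2: weights and potential.} The \emph{record} $h$ is the binary string that shows which slots so far contained an arrival. The choice of test will depend only on $h$. Then $l$, $N$, $J$, and the lengths of the reserved words in lexicographic order are functions of $h$. We label the groups by this order.

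Give each group a weight $\omega$, initially $1$. During a slot, all messages of a group are lit for the same time $q'\delta$, where $q'$ is $0$, $1$, or $\lceil qN\rceil/N$. Multiply its weight by $e^{-\Lambda q'\delta}$ if there is no arrival and by $1-e^{-\Lambda q'\delta}$ otherwise. After a rearrangement, each group inherits the weight of the group it came from. By induction, for every message $z$,
\begin{equation}\label{eq:weights}
\PP_z(\text{the record is $h$ and $z$ is in group $i$})\le\omega_i(h).
\end{equation}

Define the size of the active group as $\nu_0=Nm^{-l-1}$, and the size of a reserved group with word length $l_i$ as $\nu_i=m^{-l_i}$. At time $t$, set
\[
x_k=\omega_0e^{\gamma_kt}\nu_0^{\rho_k},\qquad
y=\sum_{i\text{ reserved}}\omega_i\max_ke^{\gamma_kt}\nu_i^{\rho_k},\qquad
\Psi=\Bigl(y^\eta+\sum_{k=1}^dx_k^\eta\Bigr)^{1/\eta}.
\]
If $z$ is in group $i$ at time $\tau$, then $m^{-D}\le m\nu_i$ by Step~1. Since $\eta<1$, \eqref{eq:weights} shows that the left-hand side of \eqref{eq:search} is at most
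\begin{equation}\label{eq:sumPsi}
m^r\sum_h\Psi(h),
\end{equation}
where the sum is over the records at time $\tau$.

Consider a rearrangement, after the time, the weights and $N$ have been updated. A split does not increase any $x_k$, and adds at most $N_0\max_kx_k$ to $y$. A deletion in (b) increases nothing. After a deletion in (c), each new $x_k$ and the new $y$ are at most the old $y$. So a rearrangement multiplies $\Psi$ by at most $K_1=(N_0+1)(d+1)^{1/\eta}$. Define
\[
\widetilde\Psi=(\delta/K_1)^{J}\,\Psi .
\]
A rearrangement multiplies $\widetilde\Psi$ by at most $\delta$.

\emph{Step 3: choice of the test.} Given the record, put $\theta_k=(x_k/\Psi)^\eta$ and
\[
s=\sum_k\theta_k,\qquad\rho=\frac1s\sum_k\theta_k\rho_k,\qquad\bar\gamma=(1-s)\gamma_1+\sum_k\theta_k\gamma_k .
\]
Lemma~\ref{lem:exponent}(ii) gives $\bar\gamma\le(1-s)ra_1+s\rho S(r/\rho)$. Assign to the three tests the values
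\[
R=1-s+sq-q^{s(1+\rho)},\qquad R=s,\qquad R=1-s,
\]
respectively. We claim that some available test satisfies
\begin{equation}\label{eq:choice}
\bar\gamma-\Lambda R\le\Gamma_r+\eps .
\end{equation}
If the list is empty, then $s=1$. Test (a) with $q=q_\rho$ has $R=E_0(\rho)$, so $\bar\gamma-\Lambda R\le\Gamma_r^{(1)}$. If the list is nonempty, all tests are available. For $q<q_0$ the first value is at most $1-s+q_0$. Hence some test has $R\ge F(s,\rho)-q_0$, and then $\bar\gamma-\Lambda R\le\Gamma_r^{(2)}+\eps$. The observer runs a test that satisfies \eqref{eq:choice}.

\emph{Step 4: the one-slot estimate.} The constants in the $O(\cdot)$ terms below depend only on $A,r,\Lambda,q_0$. The passage of time multiplies $x_k$ by $e^{\gamma_k\delta}$ and $y$ by at most $e^{\gamma_1\delta}$.

In test (a), $q'=\lceil qN\rceil/N$ lies in $[q_0,1]$ and within $1/N_0$ of $q$. Without an arrival, \eqref{eq:hoeffding} shows that $\Psi$ is multiplied by at most
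\[
1+\delta\bigl[\bar\gamma-\Lambda(1-s+sq')\bigr]+O(\delta^2).
\]
With an arrival, and before any split, $y$ is multiplied by at most $\Lambda\delta e^{\gamma_1\delta}$ and $x_k$ by at most $\Lambda\delta e^{\gamma_1\delta}(q')^{1+\rho_k}$. By \eqref{eq:hoeffding} again, $\Psi$ is multiplied by at most
\[
\Lambda\delta e^{\gamma_1\delta}\Bigl(1-s+\sum_k\theta_k(q')^{\eta(1+\rho_k)}\Bigr)^{1/\eta}
\le\Lambda\delta\,(q')^{s(1+\rho)}+\delta\,O(\eta+\delta).
\]
A split can only decrease $\widetilde\Psi$.

In tests (b) and (c), the factor without an arrival is at most $1+\delta(\bar\gamma-\Lambda R)+O(\delta^2)$. An arrival multiplies every weight by at most $\Lambda\delta$ and causes a rearrangement. It therefore multiplies $\widetilde\Psi$ by $O(\delta^2)$.

In all cases, the two extensions $h0$ and $h1$ of the record satisfy
\[
\widetilde\Psi(h0)+\widetilde\Psi(h1)\le\widetilde\Psi(h)\bigl[1+\delta(\bar\gamma-\Lambda R)+\delta\,O(N_0^{-1}+\eta+\delta)\bigr].
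\]
Fix $N_0,\eta,\delta$ so that the last term is at most $\eps\delta$. By \eqref{eq:choice} and iteration, $\sum_h\widetilde\Psi(h)\le d^{1/\eta}e^{(\Gamma_r+2\eps)\tau}$ at time $\tau$. By \eqref{eq:J}, $\Psi\le e^{o(\tau)}\widetilde\Psi$ uniformly in $h$. Since $m^r=e^{o(\tau)}$, \eqref{eq:search} follows from \eqref{eq:sumPsi}.
\end{proof}

\subsection{Estimation of an unbounded vector}

We now apply the procedure to $x\in\R^d$. Besides an estimate, the observer returns a scale at which to look next. For $r>p$, define
\[
V(x,\ell)=\ell^p+|x|^r\ell^{p-r},\qquad\ell>0 .
\]
This function is homogeneous of degree $p$ and satisfies $V(x,\ell)\ge\max\{\ell^p,|x|^p\}$.

Call a procedure on $\R^d$ a \emph{finite design} if it has two properties. Its output $(\xi,L)\in\R^d\times(0,\infty)$ takes finitely many values. Its lit sets belong to a finite family of Borel sets whose boundaries lie in a finite union $\mathcal H$ of hyperplanes, each perpendicular to an axis of one orthonormal coordinate system.

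\begin{proposition}\label{prop:block}
Let $\gamma>\Gamma_p$. There is $r>p$ such that, for every $\eps_0>0$, some finite design of some duration $\tau$ satisfies
\begin{equation}\label{eq:block}
\EE_xV\bigl(e^{A\tau}(x-\xi),L\bigr)\le\eps_0e^{\gamma\tau}V(x,1)\qquad\text{for all }x\in\R^d.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:exponent}(i) and homogeneity, we may replace $A$ by $A-(\gamma/p)I$ and afterwards multiply $L$ by $e^{\gamma\tau/p}$. So assume $\gamma=0>\Gamma_p$. Choose $r>p$ and $\eps>0$ with $\Gamma_r\le-6\eps$. Take the procedure of Proposition~\ref{prop:search}, for which the right-hand side of \eqref{eq:search} is at most $e^{-3\eps\tau}$.

\emph{Digits.} Use the right singular vectors of $e^{A\tau}$ as coordinates, so that $|e^{A\tau}x|^2=\sum_i\sv_i^2x_i^2$. The first digit of $x$ is the least $j\ge0$ with $x\in[-2^j,2^j]^d$, truncated at $m-1$. Thus $2^j\le\max\{1,2|x|\}$. If $j=m-1$, the other digits are zero.

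If $j\le m-2$, bisect the cube $[-2^j,2^j]^d$ repeatedly and keep the half containing $x$, taking the lower half in case of doubt. Always bisect the side $i$ for which $\sv_i$ times its length is largest, with ties going to the smallest index. Each further digit records $\log_2m$ bisections.

After $N\ge1$ bisections, the sides that have been cut are $1,\dots,k$ for some $k$. Each of them has weighted length at least half the largest one, and the product of their weighted lengths is $2^{(j+1)k-N}\sv_1\cdots\sv_k$. So any two points $x,x'$ of the remaining box satisfy
\begin{equation}\label{eq:box}
|e^{A\tau}(x-x')|\le4\sqrt d\;2^j\max_k\bigl(\sv_1\cdots\sv_k2^{-N}\bigr)^{1/k}.
\end{equation}
This bound also holds for $N=0$.

\emph{Output.} Let $\widehat\jmath$ be the first digit of $\widehat z$, or $0$ if $\widehat z$ is empty. Then $\widehat\jmath\le j$. Let $\xi$ be the center of the box coded by $\widehat z$, or $0$ if $\widehat z$ is empty or $\widehat\jmath=m-1$. Set
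\[
L=e^{-\eps\tau/r}2^{\widehat\jmath}.
\]
This is a finite design, and $\xi\in[-2^j,2^j]^d$. The first term of $V$ satisfies $L^p\le Ce^{-\eps\tau p/r}V(x,1)$.

Suppose $j\le m-2$. Then $x$ and $\xi$ lie in the same box after $(D-1)^+\log_2m$ bisections. By \eqref{eq:box}, \eqref{eq:sv}, \eqref{eq:search}, and $L^{p-r}\le e^{\eps\tau}$,
\[
\EE_x\bigl[|e^{A\tau}(x-\xi)|^rL^{p-r}\bigr]\le2^{jr}e^{\eps\tau+o(\tau)}\,\EE_x\max_ke^{\gamma_k\tau}m^{-\rho_kD}\le e^{-2\eps\tau+o(\tau)}V(x,1).
\]

Suppose $j=m-1$. Then $|e^{A\tau}(x-\xi)|^r\le e^{\gamma_1\tau+o(\tau)}|x|^r$. If $D\ge1$, then $\widehat\jmath=m-1$. Moreover $\PP_x(D=0)\le e^{-(\gamma_1+3\eps)\tau}$ by \eqref{eq:search}. Hence
\[
\EE_x\bigl[|e^{A\tau}(x-\xi)|^rL^{p-r}\bigr]\le|x|^re^{\eps\tau+o(\tau)}\bigl(e^{\gamma_1\tau}2^{-(m-1)(r-p)}+e^{-3\eps\tau}\bigr).
\]
Since $m\ge\tau^2$, all these bounds are $o(1)V(x,1)$ as $\tau\to\infty$, uniformly in $x$.
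\end{proof}

\section{The stabilization threshold}\label{sec:main}

We now run the finite design on successive time blocks. The state moves during a block, and the sensor profile must be Lipschitz. Both effects are negligible when the scale is large and the state is away from the boundaries of the lit sets.

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{ass:plant}--\ref{ass:mask} hold. Let $p>0$, $\gamma\ge0$, and $\gamma>\Gamma_p$. There is $u\in\Uad$ such that
\[
\sup_{t\ge0}e^{-\gamma t}\,\EE^u\bigl[|X_t|^p+|v_t|^p\bigr]<\infty .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Take $r$ and a design from Proposition~\ref{prop:block}, with $\eps_0=2^{-2r-3}$. Since the output takes finitely many values, there is $C_0$ such that
\begin{equation}\label{eq:crude}
V\bigl(e^{A\tau}(x+\zeta-\xi),L\bigr)\le C_0V(x,1)
\end{equation}
for all $x$, all $|\zeta|\le1$, and all outputs. Fix an integer $I\ge2^{r+2}(d+1)C_0$.

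In the coordinates of the design, define the shifts $\zeta_j=3j\eps_1(1,\dots,1)$ for $1\le j\le I$. Choose $\eps_1>0$ so that $|\zeta_j|\le1$ and any two distinct parallel hyperplanes of $\mathcal H$ are more than $(3I+2)\eps_1$ apart. For a given $x$ and a given axis, at most one shift brings $x$ within $\eps_1$ of a hyperplane perpendicular to that axis. Therefore
\begin{equation}\label{eq:shifts}
\#\{j:\dist(x+\zeta_j,\mathcal H)\le\eps_1\}\le d\qquad\text{for every }x.
\end{equation}

For block $i$ and $0\le t\le\tau$, let
\[
N_i(t)=\int_{i\tau}^{i\tau+t}e^{-A(t'-i\tau)}\bigl(b(t',\mu_{t'})\dd t'+\sigma\dd W_{t'}+\mathrm dZ_{t'}\bigr),\qquad N_i^*=\sup_{t\le\tau}|N_i(t)|.
\]
By Assumption~\ref{ass:plant} and \eqref{eq:Mbound}, every moment of $N_i^*$ under $\PP^u(\cdot\mid\cF_{i\tau})$ is bounded uniformly in $i$ and $u$. Choose $\ell_*\ge1$ so that, for all $i$ and $u$,
\begin{equation}\label{eq:floor}
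\max_{t\le\tau}\|e^{-At}\|\le\tfrac12\eps_1\ell_*,\qquad\PP^u\bigl(N_i^*>\tfrac12\eps_1\ell_*\mid\cF_{i\tau}\bigr)\le1/I .
\end{equation}

\emph{Step 2: the control.} Choose $K$ with $A+BK$ Hurwitz. The controller keeps an estimate $\widehat X$ and scales $\ell_i$, starting from $\widehat X_0=x_0$ and $\ell_0=\ell_*$. It applies $v_t=K\widehat X_{t-}$, and $\mathrm d\widehat X_t=(A+BK)\widehat X_t\dd t$ inside each block. Write
\[
\Delta_t=X_t-\widehat X_t,\qquad \bar x_i=\Delta_{i\tau}/\ell_i,\qquad V_i=V(\Delta_{i\tau},\ell_i)=\ell_i^pV(\bar x_i,1).
\]
Then $\Delta_{i\tau+t}=e^{At}(\Delta_{i\tau}+N_i(t))$ for $0\le t<\tau$.

The control on $[0,i\tau]$ determines the solution of \eqref{eq:system} on that interval. At time $i\tau$, let $\zeta$ be the first shift $\zeta_j$ that minimizes
\[
\EE\bigl[M_{i\tau}V_i\ind_{\{\dist(\bar x_i+\zeta_j,\mathcal H)\le\eps_1\}}\bigm|\cF^Y_{i\tau}\bigr].
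\]
This choice is $\cF_{i\tau}^Y$-measurable, and \eqref{eq:shifts} gives
\begin{equation}\label{eq:badshift}
\EE^u\bigl[V_i\ind_{\{\dist(\bar x_i+\zeta,\mathcal H)\le\eps_1\}}\bigr]\le(d/I)\,\EE^uV_i .
\end{equation}
During the block, run the design on the arrivals of $Y_1+\dots+Y_n$. When it selects the set $G_t$, use the profile
\[
w_{i\tau+t}(x)=\Bigl(1-\dist\bigl(x,\ \widehat X_{(i\tau+t)-}+\ell_ie^{At}(G_t-\zeta)\bigr)\Bigr)^+,\qquad0<t\le\tau,
\]
which is zero if $G_t$ is empty. At the end of the block, add $\ell_ie^{A\tau}(\xi-\zeta)$ to $\widehat X$ and set $\ell_{i+1}=\max\{\ell_*,\ell_iL\}$. The control is predictable, and $v$ and the scales are bounded on bounded time intervals. So $u\in\Uad$ and each $V_i$ is integrable.

\emph{Step 3: contraction.} Put $R_i=V(e^{A\tau}(\bar x_i+\zeta-\xi),L)$. We have
\[
\Delta_{(i+1)\tau}=\ell_ie^{A\tau}(\bar x_i+\zeta-\xi)+e^{A\tau}N_i(\tau).
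\]
Since $\ell_{i+1}\ge\max\{1,\ell_iL\}$ and $p<r$, it follows that
\begin{equation}\label{eq:Vnext}
V_{i+1}\le2^r\ell_i^pR_i+\ell_*^p+C(N_i^*)^r .
\end{equation}

Let $\Omega_i=\{\dist(\bar x_i+\zeta,\mathcal H)>\eps_1,\ N_i^*\le\frac12\eps_1\ell_*\}$. On this event, \eqref{eq:floor} shows that the map
\[
x\longmapsto\zeta+\ell_i^{-1}e^{-At}\bigl(x-\widehat X_{(i\tau+t)-}\bigr)
\]
sends the unit ball around $X_{(i\tau+t)-}$ into the $\eps_1$-ball around $\bar x_i+\zeta$. The latter ball does not meet $\mathcal H$, so it lies inside $G_t$ or outside it. Hence
\[
w_{i\tau+t}(X_{(i\tau+t)-})=\ind_{G_t}(\bar x_i+\zeta)\qquad\text{on }\Omega_i .
\]
Thus $M_{i\tau,(i+1)\tau}$ agrees on $\Omega_i$ with the likelihood $M^\circ$ of the intensities $\lambda_*\ind_{G_t}(\bar x_i+\zeta)$. Under $M^\circ$, the merged arrivals have intensity $\Lambda\ind_{G_t}(\bar x_i+\zeta)$, as in Section~\ref{sec:search}. By \eqref{eq:block},
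\[
\EE^u[R_i\ind_{\Omega_i}\mid\cF_{i\tau}]\le\EE[M^\circ R_i\mid\cF_{i\tau}]\le\eps_0e^{\gamma\tau}V(\bar x_i+\zeta,1)\le2^{r+1}\eps_0e^{\gamma\tau}V(\bar x_i,1).
\]
Outside $\Omega_i$, use \eqref{eq:crude}, \eqref{eq:floor}, and \eqref{eq:badshift}. With \eqref{eq:Vnext}, this gives
\[
\EE^uV_{i+1}\le2^r\Bigl(2^{r+1}\eps_0e^{\gamma\tau}+\frac{(d+1)C_0}I\Bigr)\EE^uV_i+C\le\tfrac12e^{\gamma\tau}\EE^uV_i+C .
\]
As $\gamma\ge0$, we obtain $\EE^uV_i\le Ce^{\gamma i\tau}$.

\emph{Step 4: the state and the action.} Since $V_i\ge|\Delta_{i\tau}|^p$, we have $\EE^u|\Delta_t|^p\le Ce^{\gamma t}$. The jump of $\widehat X$ at the end of block $j$ has size at most $C\ell_j$. So for some $\theta\in(0,1)$ and all $t\in[i\tau,(i+1)\tau)$,
\[
|\widehat X_t|\le C\Bigl(1+\sum_{j<i}\theta^{i-j}\ell_j\Bigr),\qquad
|\widehat X_t|^p\le C\Bigl(1+\sum_{j<i}\theta^{(i-j)\min\{1,p\}}\ell_j^p\Bigr).
\]
Because $\ell_j^p\le V_j$, it follows that $\EE^u|\widehat X_t|^p\le Ce^{\gamma t}$, and the same bound holds for $\widehat X_{t-}$. This proves the claim.
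\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:plant}--\ref{ass:mask} hold. For every $p>0$,
\[
\inf_{u\in\Uad}\ \limsup_{t\to\infty}\frac1t\log\bigl(1+\EE^u|X_t|^p\bigr)=\max\{\Gamma_p,0\}.
\]
If $\Gamma_p<0$, some $u\in\Uad$ satisfies $\sup_t\EE^u[|X_t|^p+|v_t|^p]<\infty$. If $\Gamma_p>0$, then $\EE^u|X_t|^p$ grows exponentially for every $u\in\Uad$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound and the last statement. Proposition~\ref{prop:upper} gives the upper bound as $\gamma\downarrow\max\{\Gamma_p,0\}$. When $\Gamma_p<0$, it applies with $\gamma=0$.
\end{proof}

Define the critical intensity by $\Lambda_p=\max\{\Lambda_p^{(1)},\Lambda_p^{(2)}\}$, where, with $\rho=p/\kappa$,
\begin{equation}\label{eq:critical}
\Lambda_p^{(1)}=\max_{1\le k\le d}\Bigl(1+\frac pk\Bigr)^{1+k/p}S(k),\qquad
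\Lambda_p^{(2)}=\max_{1\le\kappa\le d,\ 0\le s\le1}\frac{(1-s)pa_1+s\rho S(\kappa)}{F(s,\rho)} .
\end{equation}

\begin{corollary}\label{cor:threshold}
Under Assumptions~\ref{ass:plant}--\ref{ass:mask}, the following hold for every $p>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The optimal long-run average of $\EE^u[|X_t|^p+|v_t|^p]$ is finite if $\Lambda>\Lambda_p$ and infinite if $\Lambda<\Lambda_p$. If $p\le3$ or $a_1=a_d$, the same is true with $\Lambda_p^{(1)}$ in place of $\Lambda_p$.
\item For a discount rate $\gamma>0$, the value $\inf_u\int_0^\infty e^{-\gamma t}\EE^u[|X_t|^p+|v_t|^p]\dd t$ is finite if $\gamma>\Gamma_p$ and infinite if $\gamma<\Gamma_p$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:exponent}(iii) and the positivity of $E_0$ and $F$, each $\Gamma_p^{(i)}$ has the sign of $\Lambda_p^{(i)}-\Lambda$. Statement (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:exponent}(iv). Statement (ii) follows from Theorem~\ref{thm:lower} and from Proposition~\ref{prop:upper} with a rate slightly below $\gamma$.
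\end{proof}

For instance, the mean-square threshold is $3\sqrt3\,a$ for a scalar plant with $A=a>0$, and $\max\{3\sqrt3\,a_1,\,4(a_1+a_2)\}$ for an unstable planar plant.

\section{Examples in which volume growth is not decisive}\label{sec:example}

Assumptions~\ref{ass:plant}--\ref{ass:mask} hold throughout this section. We evaluate the second family at $s=1/2$ and $\kappa=d$. For $\rho>1$, the supremum in \eqref{eq:EF} is attained at $q=(1+\rho)^{-2/(\rho-1)}$, which gives
\begin{equation}\label{eq:Fhalf}
2F(\tfrac12,\rho)=1+\frac{\rho-1}{\rho+1}(1+\rho)^{-2/(\rho-1)}.
\end{equation}

\begin{proposition}\label{prop:gap}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $p=10$, $\Lambda=1000$, and $A=\diag(71,45)$. Then $\Gamma_p^{(1)}<0$ and $\Gamma_p^{(2)}>8$.
\item For every sufficiently large $p$, there is a planar diagonal matrix with $\Lambda_p>\Lambda_p^{(1)}>0$.
\item For every sufficiently large $d$ and $p=2d$, there is a diagonal matrix with $\Lambda_p>\frac43\Lambda_p^{(1)}>0$.
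\end{enumerate}
\end{proposition}

\begin{proof}
For (i), we have $11^{1/10}<1.28$ and $6^{1/5}<1.435$. Hence $71\cdot11^{11/10}<1000$ and $116\cdot6^{6/5}<1000$, so $\Lambda_p^{(1)}<\Lambda$. By \eqref{eq:Fhalf}, $F(\frac12,5)=\frac12+\frac1{3\sqrt6}<0.637$. Therefore
\[
\Gamma_p^{(2)}>\tfrac12\cdot710+\tfrac12\cdot580-637=8 .
\]

For (ii) and (iii), let $d\ge2$, $\rho>1$, and $p=\rho d$. Choose a diagonal matrix with
\[
a_1=E_0(p)/p,\qquad a_2=\dots=a_d,\qquad S(d)=E_0(\rho)/\rho .
\]
Then $a_2\le a_1$, because $E_0$ is increasing. The function $\rho'\mapsto\rho'S(p/\rho')$ is affine on $[\rho,p]$ and agrees with the concave function $E_0$ at both endpoints. Thus $\Lambda_p^{(1)}=1$, whereas
\[
\Lambda_p\ge\frac{E_0(p)+E_0(\rho)}{2F(\frac12,\rho)} .
\]
Take $d=2$ and let $\rho\to\infty$. The numerator is $2-(\frac32+o(1))\rho^{-1}\log\rho$. By \eqref{eq:Fhalf}, the denominator is $2-(2+o(1))\rho^{-1}\log\rho$. This proves (ii). Now take $\rho=2$ and let $d\to\infty$. The ratio tends to $\frac{27}{28}\bigl(1+\frac2{3\sqrt3}\bigr)>\frac43$, which proves (iii).
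\end{proof}

In case (i), each of the two volume inequalities is sharp when taken alone. By Corollary~\ref{cor:threshold}, the same peak intensity stabilizes the tenth moment of the scalar plant $A=71$, which has the same growth of lengths. It also stabilizes that of $\diag(58,58)$, which has the same growth of areas. Yet no sensor with this peak intensity stabilizes the tenth moment of $\diag(71,45)$.

\section{Conclusion}

For stabilizable linear jump-diffusions with nondegenerate additive noise and a programmable counting sensor, we have determined the optimal growth rate of every moment in every dimension. This gives the critical peak intensity for moment stabilization and for finite long-run cost. Volume growth determines the answer for scalar plants and for $p\le3$. In general it must be combined with a second family of inequalities, and no further condition is needed.

The lower bound holds for all bounded Lipschitz intensities, including those that depend on the state distribution. The matching control uses intensities that vanish. We have not treated boundedness at the critical intensity, or the exact threshold when the intensities have a positive lower bound.

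\begin{thebibliography}{99}

\bibitem[Ar{\i}kan(1996)]{Arikan}
E.~Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inform. Theory}, 42:99--105, 1996.

\bibitem[Berlekamp(1964)]{Berlekamp}
E.~R. Berlekamp. \emph{Block Coding with Noiseless Feedback}. PhD thesis, MIT, 1964.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem[Bunte and Lapidoth(2014)]{BL}
C.~Bunte and A.~Lapidoth. On the listsize capacity with feedback. \emph{IEEE Trans. Inform. Theory}, 60:6733--6748, 2014.

\bibitem[Burnashev and Kutoyants(2001)]{BK}
M.~V. Burnashev and Yu.~A. Kutoyants. On minimal $\alpha$-mean error parameter transmission over a Poisson channel. \emph{IEEE Trans. Inform. Theory}, 47:2505--2515, 2001.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

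\bibitem[Davis(1980)]{Davis}
M.~H.~A. Davis. Capacity and cutoff rate for Poisson-type channels. \emph{IEEE Trans. Inform. Theory}, 26:710--715, 1980.

\bibitem[Falconer(1988)]{Falconer}
K.~J. Falconer. The Hausdorff dimension of self-affine fractals. \emph{Math. Proc. Cambridge Philos. Soc.}, 103:339--350, 1988.

\bibitem[Jelinek(1969)]{Jelinek}
F.~Jelinek. Fast sequential decoding algorithm using a stack. \emph{IBM J. Res. Develop.}, 13:675--685, 1969.

\bibitem[Kabanov(1978)]{Kabanov}
Yu.~M. Kabanov. The capacity of a channel of the Poisson type. \emph{Theory Probab. Appl.}, 23:143--147, 1978.

\bibitem[Lapidoth(1993)]{Lapidoth}
A.~Lapidoth. On the reliability function of the ideal Poisson channel with noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 39:491--503, 1993.

\bibitem[Li et~al.(2026)]{Li}
M.~Li, F.~Liu, Y.~Xiong, J.~Xu, T.~Liu, W.~Yuan, and S.~Jin. How much sensing information is needed to control an unstable linear system? arXiv:2606.31396, 2026.

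\bibitem[Minero et~al.(2009)]{MFDN}
P.~Minero, M.~Franceschetti, S.~Dey, and G.~N. Nair. Data rate theorem for stabilization over time-varying feedback channels. \emph{IEEE Trans. Automat. Control}, 54:243--255, 2009.

\bibitem[Nair and Evans(2004)]{NE}
G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43:413--436, 2004.

\bibitem[Sahai(2008)]{Sahai}
A.~Sahai. Why do block length and delay behave differently if feedback is present? \emph{IEEE Trans. Inform. Theory}, 54:1860--1886, 2008.

\bibitem[Sahai and Mitter(2006a)]{SMa}
A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part~I: scalar systems. \emph{IEEE Trans. Inform. Theory}, 52:3369--3395, 2006.

\bibitem[Sahai and Mitter(2006b)]{SMb}
A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part~II: vector systems. arXiv:cs/0610146, 2006.

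\bibitem[Wyner(1988)]{Wyner}
A.~D. Wyner. Capacity and error exponent for the direct detection photon channel, Parts~I and~II. \emph{IEEE Trans. Inform. Theory}, 34:1449--1471, 1988.

\bibitem[Xiong and Yang(2026a)]{XYa}
J.~Xiong and Y.~Yang. A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations. arXiv:2606.10844, 2026.

\bibitem[Xiong and Yang(2026b)]{XYb}
J.~Xiong and Y.~Yang. Partially observed McKean--Vlasov control with vanishing observation intensities. arXiv:2610.29133, 2026.

\bibitem[Xu et~al.(2015)]{XMX}
L.~Xu, Y.~Mo, and L.~Xie. Mean square stabilization of vector LTI systems over power constrained lossy channels. arXiv:1510.08999, 2015.

\end{thebibliography}

\end{document}
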